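# Recompression of long tensor trains with a multiplicative fidelity guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—The usual error bounds for tensor-train recompression are empty once the best approximation of rank $r$ captures only a small fraction $F_r$ of the squared norm. We give a randomized polynomial-time procedure whose guarantee holds for every value of $F_r$. For a complex tensor with $d$ modes, given as a train of rank $N$, it returns a train of rank $2r$ that captures the fraction $F_r^{\,O(r\log Nd)}$, or a train of rank $r$ that captures $F_r^{\,O(r^2\log Nd)}$. If the optimal loss per mode is bounded below, the exponents do not depend on $d$. Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time procedure achieves a constant exponent for all $r$, even if it may enlarge the rank by any constant factor.

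## 1. Introduction

Oseledets [1] proposed to store a tensor in the matrix form

$$A(i_1,\dots,i_d)=G_1^{(i_1)}G_2^{(i_2)}\cdots G_d^{(i_d)},\qquad (1)$$

where $G_k^{(i)}$ is an $N_{k-1}\times N_k$ matrix, $N_0=N_d=1$, and each index takes at most $n$ values. This is the TT format, and we call $N=\max N_k$ the rank of the train. Its main advantage over the canonical format is that the rank can be reduced by a recompression procedure.

We measure a nonzero approximation $B$ by its *fidelity* and its *loss*,

$$F(A,B)=\frac{|\langle B,A\rangle|^2}{\|A\|^2\|B\|^2},\qquad L(A,B)=-\ln F(A,B).$$

The best multiple of $B$ has relative squared error $1-F(A,B)$. Let $F_r$ and $L_r=-\ln F_r$ be the optimal values over trains of rank at most $r$.

The SVD sweep at rank $r$ gives $1-F\le(d-1)(1-F_r)$ [2]. Cedillo Vayson de Pradenne and Cotler [3] removed the factor $d-1$. Their sweep shrinks the retained singular values, in the manner of [4], and at rank $R\ge r$ it gives

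$$1-F\le\frac{R+1}{R+1-r}\,(1-F_r).\qquad (2)$$

They also give an algorithm with arbitrarily small additive error, whose cost is exponential in $r$. The guarantees for product states in [5] are additive as well.

Bound (2) is empty when $F_r\le r/(R+1)$. For long trains this is the normal situation. A small error at every mode makes $F_r$ exponentially small in $d$, and the meaningful quantity is the loss per mode, which is what the methods of [6] optimize locally. In this regime both sweeps can fail completely: in Section 6 their loss is proportional to $d$, while $L_1$ stays bounded.

Our main result approximates the loss itself. For $R\ge r$ put

$$\kappa=\frac{r(R+2)}{R+1-r}.$$

Thus $\kappa=2r$ for $R=2r$, and $\kappa=r(r+2)$ for $R=r$. We count arithmetic operations, real powers, Gaussian samples and matrix factorizations at their usual cost in exact arithmetic.

**Theorem 1.** *There is a randomized algorithm that, given a nonzero complex tensor (1) and integers $R\ge r\ge1$, runs in time polynomial in $d,n,N$ and returns a train $B$ of rank at most $R$. With probability at least $3/4$,*

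$$L(A,B)\le 190\,\kappa\,\ln(4ND)\,L_r,\qquad D=\max\Big\{1,\frac{d}{1+L_r}\Big\}.$$

Since $D\le d$, the fidelity is at least $F_r^{\,190\kappa\ln(4Nd)}$. If $L_r=\ell d$ with $\ell>0$, then $D\le\max\{1,1/\ell\}$, so the bound on the loss per mode does not involve $d$.

For $r=R=1$ the theorem approximates the geometric entanglement $L_1$ of any matrix product state within a factor $O(\log Nd)$. For real $A$, the real part of a suitable multiple of $B$ has rank at most $2R$ and no larger loss.

In view of (2), one might expect a constant factor when $R=2r$. This is ruled out under a standard hypothesis, stated in Section 5.

**Theorem 2.** *Assume the Small Set Expansion Hypothesis [7] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $c,C\ge1$. No randomized algorithm of polynomial bit complexity, given $A$ and $r$, returns with probability $3/4$ a train $B$ of rank at most $cr$ with $L(A,B)\le C L_r$. This holds even if the cores have entries $0$ and $1$ and all interior cores are equal.*

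The algorithm runs the sweep of [3], but occasionally restarts from a random vector in the part that the sweep would discard. The restart is drawn from a subspace of dimension greater than $r$, whereas the unknown optimum sees only $r$ directions. Each restart therefore makes the overlap with the optimum fluctuate, and these fluctuations bound the number of restarts that are needed. A maximal-volume selection keeps the list of partial solutions short.

Several ingredients have precedents. Randomized truncation appears in [8, 9], and the restarts resemble quantum jumps and their purifying effect [10, 11]. The decomposition into level sets and the weighting of paths by a martingale follow the evolving-set method [12, 13]. Restarting from selected partial solutions goes back to [14], and the selection rule is that of [15, 16]. Theorem 2 uses the link between small sets and eigenvalues of submatrices studied in [17].

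## 2. Computing overlaps

After a QR sweep and a scaling we may assume that

$$\sum_i G_k^{(i)}G_k^{(i)*}=I\qquad(1\le k\le d),$$

so that $\|A\|=1$. Define

$$\Phi_k(P)=\sum_i G_k^{(i)*}PG_k^{(i)},\qquad \Phi_k^*(X)=\sum_i G_k^{(i)}XG_k^{(i)*}.$$

These maps are adjoint and preserve the semidefinite order $\preceq$. The map $\Phi_k$ preserves the trace, and $\Phi_k^*(I)=I$.

A *chain* is a sequence $P_0=1,P_1,P_2,\dots$ with

$$0\preceq P_k\preceq\Phi_k(P_{k-1}),\qquad \operatorname{rank}P_k\le R.$$

**Lemma 1.** *From a chain $P_0,\dots,P_d$ with $P_d>0$ one can compute a train $B$ of rank at most $R$ with $F(A,B)\ge P_d$.*

*Proof.* Write $P_k=C_k^*C_k$, where $C_k$ has $\operatorname{rank}P_k$ rows and $C_0=1$. Stack the matrices $C_{k-1}G_k^{(i)}$ vertically into $Y_k$. Then $C_k^*C_k\preceq Y_k^*Y_k$. Hence $C_k=Q_k^*Y_k$, where $Q_k^*=C_kY_k^{+}$ has norm at most one.

Split $Q_k$ into blocks $H_k^{(i)}$, and let $B$ be the train with these cores. Since $\sum_iH_k^{(i)*}H_k^{(i)}\preceq I$, we have $\|B\|\le1$. The recursion $C_k=\sum_iH_k^{(i)*}C_{k-1}G_k^{(i)}$ gives $C_d=\langle B,A\rangle$. ∎

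**Lemma 2.** *For every nonzero train $B$ of rank at most $r$ there are matrices $X_0,\dots,X_d$ with*

$$0\preceq X_k\preceq I,\quad \operatorname{rank}X_k\le r,\quad X_{k-1}\preceq\Phi_k^*(X_k),\quad X_d=1,\quad X_0=F(A,B).$$

*Proof.* Normalize the cores $H_k^{(i)}$ of $B$ in the same way as those of $A$. Put

$$W_d=1,\qquad W_{k-1}=\sum_iG_k^{(i)}W_kH_k^{(i)*},\qquad X_k=W_kW_k^*.$$

Then $W_0=\langle B,A\rangle$, and $W_k$ has at most $r$ columns. The block row formed by the $H_k^{(i)}$ has norm one, so $X_{k-1}\preceq\Phi_k^*(X_k)$. Backward induction gives $X_k\preceq I$. ∎

Until the end of Section 4, $X_k$ denotes these matrices for a best approximation of rank $r$. They are used only in the analysis. For $P\succeq0$ they satisfy

$$\operatorname{tr}\big(\Phi_k(P)X_k\big)\ge\operatorname{tr}(PX_{k-1}).\qquad (4)$$

The next lemma is bound (2) of [3] in the present notation. We write $Y_+$ for the positive part of a Hermitian matrix, and extend lists of eigenvalues by zeros.

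**Lemma 3.** *Let $P_k=(\Phi_k(P_{k-1})-t_kI)_+$, where $t_k$ is the $(R+1)$-st largest eigenvalue of $\Phi_k(P_{k-1})$. This is a chain, and $1-P_d\le\kappa L_r$.*

*Proof.* Step $k$ lowers the trace by at least $(R+1)t_k$, so $(R+1)\sum t_k\le1-P_d$. By (4) and $\operatorname{tr}X_k\le r$,

$$\operatorname{tr}(P_kX_k)\ge\operatorname{tr}(P_{k-1}X_{k-1})-rt_k.$$

Thus $P_d\ge F_r-r(1-P_d)/(R+1)$. Rearranging gives (2) with $P_d$ in place of $F$. Finally, $1-F_r\le L_r$ and $(R+1)/(R+1-r)\le\kappa$. ∎

## 3. Basic random truncation

Let $\sigma\succeq0$ have trace one, size at most $N$, and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Pi_j$ project onto its first $j$ eigenvectors. Then

$$\sigma=(\sigma-\lambda_{R+1}I)_++\sum_{j>R}(\lambda_j-\lambda_{j+1})\Pi_j.\qquad (5)$$

We select one term of (5), with probability equal to its trace, and form a matrix $\rho'$ and a weight $z$.

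- **Branch $0$** has probability $p_0=\operatorname{tr}(\sigma-\lambda_{R+1}I)_+$. Put $\rho'=(\sigma-\lambda_{R+1}I)_+/p_0$ and $z=z_0=p_0$.
- **Branch $j>R$** has probability $p_j=j(\lambda_j-\lambda_{j+1})$. Draw $u$ uniformly from the complex unit sphere in the range of $\Pi_j$. Put $\rho'=uu^*$ and $z=z_j=p_j/j$.

Branches of probability zero are omitted, and at most $N$ branches remain. By (5),

$$\operatorname{tr}\rho'=1,\qquad\operatorname{rank}\rho'\le R,\qquad z\rho'\preceq\sigma,\qquad\mathbb E\rho'=\sigma.\qquad (6)$$

Put $\gamma=1/\kappa$, and note that $\gamma<1$.

**Lemma 4.** *Let $X\succeq0$ be a nonzero $j\times j$ matrix of rank at most $r$, where $j>R$. For a uniform unit vector $u\in\mathbb C^j$ put $\xi=j\,u^*Xu/\operatorname{tr}X$. Then $\mathbb E\xi=1$ and $\mathbb E\sqrt\xi\le1-\gamma/16$.*

*Proof.* The matrix $Y=jX/\operatorname{tr}X-I$ is traceless, $Y\preceq(j-1)I$, and $\xi-1=u^*Yu$. The mean of $(uu^*)^{\otimes t}$ is the sum of all permutations of the $t$ factors, divided by $j(j+1)\cdots(j+t-1)$. Therefore $\mathbb E\xi=1$ and

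$$v:=\mathbb E(\xi-1)^2=\frac{\operatorname{tr}Y^2}{j(j+1)},\qquad \mathbb E(\xi-1)^3=\frac{2\operatorname{tr}Y^3}{j(j+1)(j+2)}\le2v.$$

The rank bound gives $\operatorname{tr}X^2\ge(\operatorname{tr}X)^2/r$, so

$$v\ge\frac{j-r}{r(j+1)}\ge\gamma.$$

We have $(\sqrt\xi+1)^2\le2(\xi-1)+4$. By the Cauchy–Schwarz inequality,

$$v^2\le\mathbb E(\sqrt\xi-1)^2\cdot\mathbb E\big[(\xi-1)^2(\sqrt\xi+1)^2\big]\le(2-2\,\mathbb E\sqrt\xi)\cdot8v.$$

Hence $\mathbb E\sqrt\xi\le1-v/16$. ∎

For a parameter $0<\varepsilon\le1$ define

$$\alpha=\frac{\gamma}{36\ln(2N/\varepsilon)}.$$

The following inequality is the key estimate. It shows that the fluctuation in Lemma 4 pays for a small power of the weight lost in the step.

**Lemma 5.** *Let $X\succeq0$ have rank at most $r$, with $\operatorname{tr}(\sigma X)>0$. Put $\mu=\operatorname{tr}(\rho'X)/\operatorname{tr}(\sigma X)$. Then*

$$\mathbb E\mu=1,\qquad \mathbb E\big[\mu^{1/2}z^{-\alpha}\big]\le e^{\alpha\varepsilon},$$

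*and $p_b\mu\le N$ for every outcome of branch $b$.*

*Proof.* The first and last claims follow from (6), since $\mu\le1/z$.

Let $\bar\mu_b$ be the mean of $\mu$ in branch $b$, so that $\sum p_b\bar\mu_b=1$. In branch $j>R$, apply Lemma 4 to the compression of $X$ to the range of $\Pi_j$. It bounds the mean of $\mu^{1/2}$ by $(1-\gamma/16)\bar\mu_j^{1/2}$, and this bound is trivial if the compression is zero.

Put $\beta=2\alpha<1$. The Cauchy–Schwarz inequality and $(1-\gamma/16)^2\le1-\gamma/9$ give

$$\big(\mathbb E[\mu^{1/2}z^{-\alpha}]\big)^2\le p_0^{1-\beta}+(1-\gamma/9)\sum_{j>R}j\,z_j^{1-\beta}.\qquad (7)$$

Let $q=1-p_0=\sum_{j>R}jz_j$ and $z_*=\varepsilon/N^2$. Bound the concave function $x^{1-\beta}$ by its tangents at $1$ and at $z_*$. Since $\sum_{j\le N}j\le N^2$,

$$p_0^{1-\beta}\le1-(1-\beta)q,\qquad \sum_{j>R}j\,z_j^{1-\beta}\le z_*^{-\beta}\big((1-\beta)q+\beta\varepsilon\big).$$

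The choice of $\alpha$ gives $z_*^{-\beta}\le e^{\gamma/9}$, so $(1-\gamma/9)z_*^{-\beta}\le1$. The right side of (7) is therefore at most $1+\beta\varepsilon\le e^{2\alpha\varepsilon}$. ∎

## 4. Recompression of long trains

If $R\ge N$ we return $A$, so assume $R<N$. Then $\kappa\le N^2$.

A *state* at cut $k$ is a pair $(\rho,Z)$ such that $\operatorname{tr}\rho=1$, $Z>0$, and $Z\rho$ is the element $P_k$ of a stored chain. Applying Section 3 to $\sigma=\Phi_{k+1}(\rho)$ gives a *successor* $(\rho',Zz)$. By (6), it is a state at cut $k+1$.

A *sweep* starts from a state and proceeds to cut $d$. At each step it draws one successor in every branch and records all of them. It then continues from one of them, selected independently with the probabilities $p_b$.

The algorithm keeps a pool of states for each cut. Initially the pool at cut $0$ contains $(1,1)$ and the others are empty. For $k=0,\dots,d-1$ it performs two operations.

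1. **Selection.** Choose at most $N^2$ states from pool $k$, called *seeds*. They are chosen so that each matrix $Z^\alpha\rho$ in the pool is a real linear combination of the corresponding matrices of the seeds, with coefficients of modulus at most $2$.
2. **Sampling.** From every seed run $T=\lceil72\kappa N^6d\ln(4d)\rceil$ independent sweeps. Add all recorded states to their pools.

Finally it applies Lemma 1 to the state with the largest $Z$ in pool $d$.

The seeds form a barycentric spanner [15, 16]. The Hermitian matrices in the pool span a real space of dimension $h\le N^2$. Pivoted Gram–Schmidt finds a basis among them whose volume is within a factor $h!$ of the maximum. If some coefficient exceeds $2$ in modulus, an exchange more than doubles the volume. Hence $O(h\log h)$ exchanges suffice.

Each pool has at most $dN^3T$ elements, so the total cost is polynomial.

For the analysis, define the *score* of a state at cut $k$ by

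$$S=(Ze^{\varepsilon k})^\alpha\operatorname{tr}(\rho X_k).$$

The initial score is $F_r$. At a fixed cut the score is a linear function of $Z^\alpha\rho$ and is nonnegative on states. Selection therefore lowers the largest score by a factor of at most $2N^2$. The next lemma shows that sampling recovers this factor.

**Lemma 6.** *Start a sweep from a state of score $S>0$ at cut $k<d$. With probability at least $\gamma/(72N^6d)$, it records either a state of score at least $2N^2S$ at a cut $l$ with $k<l<d$, or a state of score at least $e^{-2\gamma-\alpha\varepsilon d}S$ at cut $d$.*

*Proof.* Let $\rho_l$ be the matrices along the sweep, and let $z^{(l)}$ be the weight selected at step $l$. Put $m_k=\zeta_k=1$ and

$$\mu_l=\frac{\operatorname{tr}(\rho_lX_l)}{\operatorname{tr}(\Phi_l(\rho_{l-1})X_l)},\qquad m_l=m_{l-1}\mu_l,\qquad \zeta_l=\zeta_{l-1}z^{(l)}e^{\varepsilon}.$$

By (4), the denominator is positive as long as $m_{l-1}>0$. Once $m_l$ vanishes, we keep it equal to zero. Again by (4), the score at cut $l$ is at least $m_l\zeta_l^\alpha S$. The same definitions and the same bound apply to the recorded successors that the sweep does not follow.

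Put $M=36N^4$. Call a recorded state at cut $l$ *good* if

$$m_l^{1/2}\zeta_l^\alpha\ge e^{-\gamma}\qquad (8)$$

and, in addition, $m_l\ge M$ or $l=d$.

A good state has the required score. If $m_l\ge M$, then $m_l\zeta_l^\alpha\ge6N^2e^{-\gamma}\ge2N^2$. If $l=d$, then $\zeta_d\le e^{\varepsilon d}$ gives

$$m_d\zeta_d^\alpha=(m_d^{1/2}\zeta_d^\alpha)^2\zeta_d^{-\alpha}\ge e^{-2\gamma-\alpha\varepsilon d}.$$

It remains to bound the probability of recording a good state. Let $\tau$ be the first $l$ with $m_l\ge M$ along the sweep, or $d$ if there is none. By Lemma 5, $m_l$ is a martingale and $m_l^{1/2}\zeta_l^{-\alpha}$ is a supermartingale. Hence

$$\mathbb E\,m_\tau=1,\qquad\mathbb E\big[m_\tau^{1/2}\zeta_\tau^{-\alpha}\big]\le1.$$

If (8) fails at $\tau$, then $m_\tau\le e^{-\gamma}m_\tau^{1/2}\zeta_\tau^{-\alpha}$. Consequently

$$\mathbb E\big[m_\tau\mathbf 1\{\text{the state at }\tau\text{ is good}\}\big]\ge1-e^{-\gamma}\ge\gamma/2.\qquad (9)$$

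Let $I_{l,b}$ indicate that $\tau\ge l$ and that the successor recorded in branch $b$ at step $l$ is good. Let $\mu_{l,b}$ be the value of $\mu_l$ for this successor. Averaging over the choice of branch shows that the left side of (9) equals

$$\sum_{l,b}\mathbb E\big[m_{l-1}\,p_b\,\mu_{l,b}\,I_{l,b}\big].$$

Here $m_{l-1}<M$ when $\tau\ge l$, and $p_b\mu_{l,b}\le N$ by Lemma 5. There are at most $dN$ pairs $(l,b)$. Thus some $I_{l,b}$ equals one with probability at least $\gamma/(2MN^2d)$. ∎

*Proof of Theorem 1.* Say that cut $k$ *fails* if it has a seed of score at least $F_r$, but none of the $T$ sweeps from its best seed has the outcome in Lemma 6. These sweeps use fresh randomness, so each cut fails with probability at most $1/(4d)$. With probability at least $3/4$, no cut fails.

In that case, take the last cut $k<d$ that has a seed of score at least $F_r$. It exists because cut $0$ has one. The first alternative of Lemma 6 would produce such a seed at a later cut. So the second alternative holds, and pool $d$ contains a state with

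$$(Ze^{\varepsilon d})^\alpha\ge e^{-2\gamma-\alpha\varepsilon d}F_r.$$

By Lemma 1, the output satisfies

$$L(A,B)\le-\ln Z\le36(\kappa L_r+2)\ln(2N/\varepsilon)+2\varepsilon d.\qquad (10)$$

Run the algorithm for $\varepsilon=2^{-i}$, $0\le i\le\lceil\log_2d\rceil$. Compute also the chain of Lemma 3, and return the best of the resulting trains.

If $\kappa L_r\le1/2$, Lemma 3 gives loss at most $-\ln(1-\kappa L_r)\le2\kappa L_r$.

Otherwise $\kappa L_r+2\le5\kappa L_r$. One of the values of $\varepsilon$ satisfies

$$\varepsilon\le\min\{1,(\kappa L_r+2)/d\}\le2\varepsilon.$$

For this value $2N/\varepsilon\le4ND$, and the right side of (10) is at most

$$38(\kappa L_r+2)\ln(4ND)\le190\,\kappa L_r\ln(4ND).\qquad ∎$$

## 5. Limits of recompression

Let $\Gamma_0$ be the normalized adjacency matrix of a $\Delta$-regular graph on a vertex set $V$. For $W\subseteq V$ put $e(W)=\sum_{x,y\in W}\Gamma_0(x,y)$.

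The Small Set Expansion Hypothesis [7] states that for every $\eta>0$ there is $\delta>0$ such that, with $s=\delta|V|$, it is NP-hard to distinguish two cases.

- **Yes:** some set $W$ of size $s$ has $e(W)\ge(1-\eta)s$.
- **No:** every set $W$ of size $s$ has $e(W)\le\eta s$.

*Proof of Theorem 2.* Suppose that the algorithm exists. Its failure probability can be made exponentially small by repeating it and keeping the best output. Put

$$\theta=\frac1{14C},\qquad\eta=\frac12\min\Big\{\frac\theta8,\frac1{48c}\Big\},\qquad r=s,\qquad R=\lfloor cs\rfloor.$$

We may assume $s\ge2$. Starting from $U=\emptyset$, we try to enlarge $U$ in rounds until $|U|>\theta s$. A round *succeeds* if it finds a nonempty $W'\subseteq V\setminus U$ with

$$|W'|\le2R,\qquad e(W')\ge|W'|/8.\qquad (11)$$

This set is then added to $U$. We accept the graph if all rounds succeed.

*A No instance is never accepted.* On acceptance, $\theta s<|U|\le3cs$ and $e(U)\ge|U|/8$. If $|U|\le s$, any superset of size $s$ has $e>\theta s/8$. If $|U|>s$, a random subset of size $s$ has expected value of $e$ at least

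$$e(U)\frac{s(s-1)}{|U|(|U|-1)}\ge\frac{s}{48c}.$$

Both bounds exceed $\eta s$.

*The tensor used in a round.* Let $\Omega=V\setminus U$, and add a set $J$ of $10R$ new vertices. Define a directed multigraph on $\Omega\cup J$ by three rules:

- each oriented edge inside $\Omega$ becomes $10R$ parallel arcs;
- each edge from $x\in\Omega$ to $U$ becomes one arc from $x$ to every vertex of $J$;
- each vertex of $J$ has $\Delta$ arcs to every vertex of $J$.

All out-degrees equal $10R\Delta$. The transition matrix $\Gamma$ of the random walk is the restriction of $\Gamma_0$ to $\Omega\times\Omega$, plus a nonnegative matrix with entries at most $1/(10R)$.

Put $N=|\Omega\cup J|$, let $t$ be the least even integer with $t\ge\theta^{-1}\ln N$, and put $d=t+2$. The first index of $A$ is a vertex, and the other indices are arcs. An entry is $1$ if the arcs form a walk starting at that vertex, and $0$ otherwise.

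The first core of this tensor is $e_x^{\top}$. For an arc from $x$ to $y$, the interior core is $e_xe_y^{\top}$ and the last core is $e_x$. Scalar factors bring these cores to the normalization of Section 2.

*In a Yes instance the optimal loss is small.* Delete $U$ from the promised set. The remaining set $S$ has $|S|\le r$ and $e(S)\ge(1-3\theta)s$. Keep only the walks that lie in $S$ at all $d-1$ cuts. This gives a train of rank at most $r$ with fidelity

$$N^{-1}\mathbf 1^{\top}\Gamma_0[S,S]^t\,\mathbf 1\ge N^{-1}(1-3\theta)^t,$$

by Jensen's inequality for the symmetric matrix $\Gamma_0[S,S]$. Hence $L_r\le\ln N+6\theta t\le7\theta t$. The algorithm therefore returns $B$ of rank at most $R$ with $F(A,B)\ge e^{-t/2}$.

*From $B$ we obtain a set satisfying (11).* Apply Lemma 2 to $B$, with $R$ in place of $r$, and let $x_k$ be the diagonal of $X_k$. The matrix $E_k=\Phi_{k+1}^*(X_{k+1})$ equals $\operatorname{diag}(\Gamma x_{k+1})$ for $1\le k\le d-2$, and equals $I$ for $k=d-1$.

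Since $X_k\preceq E_k$, we can write $X_k=E_k^{1/2}\Theta_kE_k^{1/2}$, where $0\preceq\Theta_k\preceq I$ and $\operatorname{rank}\Theta_k\le R$. The diagonal $a_k$ of $\Theta_k$ has entries in $[0,1]$ and sum at most $R$. Unrolling the recursion gives

$$F(A,B)\le N^{-1}\mathbf 1^{\top}\operatorname{diag}(a_1)\,\Gamma\operatorname{diag}(a_2)\cdots\Gamma\operatorname{diag}(a_{d-1})\,\mathbf 1.$$

The right side is linear in each $a_k$, with nonnegative coefficients. Replace the $a_k$, one at a time, by the indicator of the set $S_k$ of the $R$ largest coefficients. The value does not decrease, so

$$e^{-t/2}\le\prod_{k=1}^{t}\big\|\Gamma[S_k,S_{k+1}]\big\|.$$

One factor exceeds $0.6$. The arcs into $J$ contribute at most $0.1$ to its norm. For the corresponding $k$, the set $W=(S_k\cup S_{k+1})\cap\Omega$ thus has $\|\Gamma_0[W,W]\|>1/2$.

Let $f\ge0$ be a leading unit eigenvector of $\Gamma_0[W,W]$. Write $f_xf_y$ as the product of the minimum and the maximum. The Cauchy–Schwarz inequality gives

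$$\frac14<\Big(\sum_{x,y}\Gamma_0(x,y)f_xf_y\Big)^2\le2\sum_{x,y}\Gamma_0(x,y)\min\{f_x^2,f_y^2\}.$$

For the level sets $W_h=\{x:f_x^2>h\}$ this says that $\int_0^\infty e(W_h)\,dh>1/8$, while $\int_0^\infty|W_h|\,dh=1$. Some level set therefore satisfies (11).

The inequality $e^{-1/2}>0.6$ leaves a constant margin, so polynomial precision suffices. There are at most $|V|$ rounds. We have distinguished the two cases in randomized polynomial time, contrary to the assumptions. ∎

## 6. Comparison of three procedures

The following example shows that the deterministic sweeps themselves fail, and not only their bounds. Fix $R$, let $d=2t+2$, and put $\omega=(2R)^{-1/2}\sum_{i=1}^{2R}e_i\otimes e_i$. Consider

$$A=\sqrt{\frac{2}{2R+1}}\sum_{a=1}^Re_a\otimes\omega^{\otimes t}\otimes e_a+\sqrt{\frac1{2R+1}}\;e_0^{\otimes d}.\qquad (12)$$

This tensor has rank at most $2R^2+1$, and its last term gives $L_1\le\ln(2R+1)$.

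At rank $R$, and in either direction, both sweeps discard the last term at the first cut. Their outputs are orthogonal to it. Apply Lemma 2 to the normalized first sum and any train of rank $R$. At a cut inside a copy of $\omega$, the matrix $X_k$ acts on $\mathbb C^R\otimes\mathbb C^{2R}$, and $\Phi_k^*$ is the partial trace over the second factor, divided by $2R$. Hence

$$\|X_{k-1}\|\le\frac{\operatorname{tr}X_k}{2R}\le\frac{\|X_k\|}{2}.$$

The other steps do not increase the norm. Both outputs therefore have fidelity at most $2^{-t}$. Theorem 1, used with $r=1$, gives loss $O(\log(2R)\log(Rd))$.

| | SVD sweep [1, 2] | Shrinking sweep [3] | Theorem 1 |
|---|---|---|---|
| Guarantee | $1-F\le(d-1)(1-F_r)$ | bound (2) | $F\ge F_r^{\,190\kappa\ln(4Nd)}$ |
| Bound on $F$ is positive | if $F_r>1-\frac1{d-1}$ | if $F_r>\frac r{R+1}$ | always |
| Loss on (12), $R$ fixed | $\Omega(d)$ | $\Omega(d)$ | $O(\log d)$ |
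| Cost | $O(dnN^3)$ | $O(dnN^3)$ | randomized polynomial |

Table 1: Recompression procedures.

The polynomial cost in Theorem 1 has a high degree, and no claim of practical efficiency is made. The output cores may vary with the position even when the input cores do not. The two theorems also leave a gap. For $R=2r$, the best factor attainable in polynomial time is $O(r\log Nd)$, and it is unbounded under the hypothesis of Theorem 2. We have not determined whether the factor $r$ is necessary.
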